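\documentclass[smallextended,envcountsect]{svjour3}
\smartqed
\usepackage{amsmath,amssymb,booktabs,graphicx}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\rmfamily}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\Prob}{\mathbb P}

\begin{document}

\title{High-probability convergence of Adam-type methods without momentum alignment: the exact role of delay and memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper studies preconditioned stochastic gradient methods with momentum for smooth nonconvex objectives under sub-Gaussian noise. A recent high-probability bound of Zhu and Huang covers the momentum-free method, and covers momentum only under an alignment condition on the trajectory. We prove the same rate for every fixed momentum parameter and every predictable preconditioner, without alignment or bounded gradients, provided that the preconditioner is delayed by logarithmically many steps. For the Adam preconditioner no upper metric bound is needed. For every delay we determine the nonvanishing part of the error up to absolute constants, jointly in both moment parameters, the noise level, and the damping constant. This gives a necessary and sufficient condition for the standard rate. With fixed moment parameters, the required delay is identified up to an additive constant. Without additional delay, the second-moment memory must grow like the fourth root of the horizon, and this growth suffices.
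\end{abstract}

\section{Introduction}

A high-probability bound certifies a single run of a stochastic method. Zhu and Huang~\cite{zhu} consider $x_{t+1}=x_t-\alpha D_t^{-1}g_t$ with a predictable preconditioner $mI\preceq D_t\preceq MI$. For bounded gradients and sub-Gaussian noise, their main theorem bounds the smallest squared gradient norm over $N$ steps by $O(N^{-1/2}+\log(1/\delta)/N)$ with probability $1-\delta$. To admit momentum, they assume that the predictable part of the momentum always stays within a small relative error of the true gradient. This is restrictive near stationary points, where the momentum still contains past noise.

Some restriction is unavoidable, since Adam~\cite{kingma} can fail with fixed moment parameters $\beta_1,\beta_2$~\cite{reddi,heilman}. Convergence proofs therefore let one parameter tend to one. The usual choice is $1-\beta_2\asymp1/N$~\cite{defossez,wang,hong,jin1,jin2}. Zhang, Zhou, and Zou~\cite{zzz} allow $1-\beta_2=O(N^{-1/2})$, and Li, Rakhlin, and Jadbabaie~\cite{lrj} take $1-\beta_1\asymp N^{-1/2}$. For fixed parameters, Zhang et al.~\cite{zhang} prove convergence to a neighborhood of stationarity. Dereich et al.~\cite{dereich} obtain a limiting distance of order $1-\beta_2$ for strongly convex problems with bounded i.i.d.\ data and bounded iterates. Their exponent is the closest precedent for ours.

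A second approach decorrelates the numerator from the denominator. Li and Orabona~\cite{lo} delay AdaGrad by one step. AdaShift~\cite{adashift} introduced a longer temporal shift together with a truncated momentum window. ADOPT~\cite{adopt} normalizes each gradient before averaging, and then converges in expectation for any $\beta_2$. We keep Adam's momentum and its order of operations, and only delay the preconditioner by $\tau$ steps. Standard Adam has $\tau=0$, and the methods of~\cite{zhu} have $\tau=1$. Table~\ref{tab} compares the resulting conditions.

\begin{table}[htbp]
\caption{Conditions for the rate $N^{-1/2}$. Logarithmic factors in earlier results are suppressed. Several of those results allow heavier tails or weaker smoothness, and in those respects they are not superseded here.}\label{tab}
\centering
\scalebox{0.85}{\begin{tabular}{@{}lll@{}}
\toprule
Reference & Condition & Status\\
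\midrule
\cite{zhu} & $\beta_1=0$ or alignment; bounded gradients and metric & sufficient\\
\cite{defossez,wang,hong,jin1,jin2} & $1-\beta_2\asymp1/N$ & sufficient\\
\cite{zzz} & $1-\beta_2=O(N^{-1/2})$ & sufficient\\
\cite{lrj} & $1-\beta_1\asymp N^{-1/2}$ & sufficient\\
Here, fixed $\beta_1>0$ and $\tau$ & $1-\beta_2=O(N^{-1/4})$ & necessary and sufficient\\
Here, fixed $\beta_1>0$ and $\beta_2$ & $\tau\ge\log N/(4\log(1/\beta_1))-O(1)$ & necessary and sufficient\\
\bottomrule
\end{tabular}}
\end{table}

The contributions are:
\begin{enumerate}
\item an extension of the main theorem of~\cite{zhu} to arbitrary momentum and delay, without bounded gradients, in which a logarithmic delay replaces alignment (Theorem~\ref{thm:general});
\item a sharper, dimension-free bound for the Adam preconditioner, with no upper metric bound and no relation between $\beta_1$ and $\beta_2$ (Theorem~\ref{thm:adam});
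\item a lower bound that matches its nonvanishing term up to an absolute constant, for all parameter values (Theorem~\ref{thm:lower});
\item a characterization of the parameters that yield the rate $N^{-1/2}$ (Corollary~\ref{cor}).
\end{enumerate}

Section~\ref{sec:setup} gives the setting, the descent decomposition, and the concentration tools. Sections~\ref{sec:general} and~\ref{sec:adam} prove the upper bounds. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:end} concludes.

\section{Setting and assumptions}\label{sec:setup}

Let $(\mathcal F_t)$ be a filtration and let $x_0\in\mathbb R^d$ be deterministic. At step $t$ we observe $g_t=\nabla f(x_t)+\xi_t$, where $\xi_t$ is $\mathcal F_{t+1}$-measurable. Products, roots, and absolute values of vectors are coordinatewise. For $\beta_1,\beta_2\in[0,1)$ put
\[
a=1-\beta_1,\quad b=1-\beta_2,\quad p_t=\frac a{1-\beta_1^{t+1}},\quad q_t=\frac b{1-\beta_2^{t+1}},\quad r_t=1-p_t\le\beta_1.
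\]
The bias-corrected moments, with $m_{-1}=v_0=0$, are
\begin{align*}
m_t&=r_tm_{t-1}+p_tg_t=p_t\sum_{j\le t}\beta_1^{t-j}g_j,\\
v_{t+1}&=(1-q_t)v_t+q_tg_t^2=q_t\sum_{j\le t}\beta_2^{t-j}g_j^2.
\end{align*}
For an integer delay $\tau\ge0$, the method is
\begin{equation}\label{eq:method}
x_{t+1}=x_t-\alpha D_{s(t)}^{-1}m_t,\qquad s(t)=\max\{0,t+1-\tau\}.
\end{equation}
The \emph{Adam preconditioner} is $D_t=\operatorname{diag}(\sqrt{v_t}+\varepsilon)$.

\begin{assumption}[Objective]\label{as:f}
The gradient of $f$ is $L$-Lipschitz and $f(x_0)-\inf f\le\Delta$, where $L,\Delta>0$.
\end{assumption}
\begin{assumption}[Noise]\label{as:noise}
For some $\sigma>0$, almost surely $\E[\xi_t\mid\mathcal F_t]=0$ and $\E[\exp(\|\xi_t\|^2/\sigma^2)\mid\mathcal F_t]\le2$.
\end{assumption}
\begin{assumption}[Metric]\label{as:D}
The matrix $D_t$ is symmetric and $\mathcal F_t$-measurable, and $D_t\succeq\varepsilon I$ with $\varepsilon>0$.
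\end{assumption}

\subsection{Notation and descent decomposition}

The letters $C,c$ denote positive absolute constants. The letter $K$ denotes a constant depending only on $L,\Delta,\sigma,\varepsilon$, and never on $d,\beta_1,\beta_2,\tau,N,\delta$. All three may change between occurrences. With $0^0=1$ and $\delta\in(0,1)$, set $\chi=\beta_1^\tau$, $\ell=\log(eN/\delta)$, and
\[
\alpha_N=\min\Bigl\{\frac{\varepsilon}{32L(1/a+\tau)},\frac1{\sqrt N}\Bigr\},\qquad
E=\sqrt N+\frac1a+a\tau^2+\log\frac1\delta.
\]
Note that $\ell+\tau\le CE$. Dividing $f$, $\xi_t$, and $D_t$ by $\varepsilon$ leaves the iterates unchanged, so \emph{all lemmas and proofs take $\varepsilon=1$}.

The sequences $p_t$ and $q_t$ are nonincreasing, and
\begin{equation}\label{eq:pq}
a\le p_t\le a+\frac1{t+1},\qquad b\le q_t\le b+\min\Bigl\{\frac1{t+1},\beta_2^{t+1}\Bigr\}.
\end{equation}
By Young's convolution inequality and Hardy's inequality, the matrix $(p_t\beta_1^{t-j})_{j\le t}$ therefore has spectral norm at most $3$.

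Write $G_t=\nabla f(x_t)$, $P_t=D_t^{-1}$, $h_t=P_tG_t$, and $\|x\|_P^2=\langle x,Px\rangle$. Let $\eta_t=r_t\eta_{t-1}+p_t\xi_t$, with $\eta_{-1}=0$, be the noise in the momentum. With $N'=N-\tau$, define
\begin{gather*}
Q=\sum_{t<N}\|G_{t+1}\|^2_{P_{s(t)}},\qquad \tilde Q=\sum_{t=0}^{N'}\|G_t\|_{P_t}^2,\\
H=\sum_{t<N}\|\eta_t\|^2,\qquad Z=\sum_{t<N}\|G_{t+1}-G_t\|^2.
\end{gather*}
Since $P_t\preceq I$, we have $\sum_{t\le N'}\|h_t\|^2\le\tilde Q$.

\begin{lemma}[Delayed descent decomposition]\label{lem:descent}
Let Assumptions~\ref{as:f} and~\ref{as:D} hold, and let $0<\alpha\le\alpha_N$. There are $\mathcal F_i$-measurable vectors $y_i$ and deterministic numbers $\chi_t\in[0,\chi]$ such that
\begin{equation}\label{eq:descent}
\frac{f(x_N)-\inf f}\alpha+\frac56Q\le\frac\Delta\alpha+\frac{5L\alpha}aH-\sum_{i<N}\langle y_i,\xi_i\rangle+Y,
\end{equation}
where $Y=-\sum_{t=1}^{N'}\chi_t\langle h_t,\eta_{t-1}\rangle$. Moreover,
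\begin{equation}\label{eq:Z}
\begin{gathered}
Z\le4(L\alpha)^2(Q+H),\qquad \tilde Q\le2L\Delta+2Q+2\tau^2Z,\\
\sum_{i<N}\|y_i\|^2\le18(Q+\tau^2Z).
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
The lag $e_t=m_t-\eta_t-G_{t+1}$ satisfies $e_t=r_te_{t-1}-(G_{t+1}-G_t)$ with $r_0=0$. Hence $\sum_{t<N}\|e_t\|^2\le Z/a^2$. Put $S=\sum_{t<N}\|P_{s(t)}m_t\|^2$. Then $Z\le(L\alpha)^2S$ and $S\le3(Q+H+Z/a^2)$. Since $L\alpha\le a/32$, we get $S\le4(Q+H)$ and the bound on $Z$. The bound on $\tilde Q$ follows from $\|G_0\|^2\le2L\Delta$ and a comparison of $G_t$ with $G_{t+\tau}$.

Expanding $f$ around $x_{t+1}$ and summing gives
\[
\frac{f(x_N)-\inf f}\alpha+Q\le\frac\Delta\alpha-\sum_{t<N}\langle P_{s(t)}G_{t+1},\eta_t\rangle+\frac{\sqrt{QZ}}a+\frac{L\alpha S}2.
\]
Fix $t$, write $s=s(t)$, and let $\varrho_{t,i}=\prod_{j=i+1}^tr_j\le\beta_1^{t-i}$. Telescoping $\varrho_{t,i-1}\langle P_sG_i,\eta_{i-1}\rangle$ from $i=s$ to $i=t+1$ yields
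\begin{multline*}
\langle P_sG_{t+1},\eta_t\rangle=\varrho_{t,s-1}\langle h_s,\eta_{s-1}\rangle\\
+\sum_{i=s}^t\varrho_{t,i}\langle P_s(G_{i+1}-G_i),\eta_i\rangle+\sum_{i=s}^t\varrho_{t,i}p_i\langle P_sG_i,\xi_i\rangle.
\end{multline*}
The first term vanishes if $s=0$. Otherwise $t=s+\tau-1$ and $\varrho_{t,s-1}\le\chi$, so these terms sum to $-Y$. The middle terms sum to at most $\sqrt{ZH}/a$ in absolute value. We have
\[
\frac{\sqrt{QZ}+\sqrt{ZH}}a+\frac{L\alpha S}2\le\frac{5L\alpha}a(Q+H),
\]
so \eqref{eq:descent} holds with
\[
y_i=\sum_{t:\ s(t)\le i\le t<N}p_t\beta_1^{t-i}P_{s(t)}G_i.
\]
Here we used $\varrho_{t,i}p_i=p_t\beta_1^{t-i}$. The condition $s(t)\le i$ makes $y_i$ measurable with respect to $\mathcal F_i$. In each summand,
\[
\|P_{s(t)}G_i\|\le\|G_{t+1}\|_{P_{s(t)}}+\sum_{j=s(t)}^t\|G_{j+1}-G_j\|.
\]
The squares of the right-hand sides sum over $t$ to at most $2Q+2\tau^2Z$. The spectral norm bound after \eqref{eq:pq} finishes the proof.
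\qed\end{proof}

\subsection{Concentration tools}

The first lemma is standard. Its vector part uses the argument of Pinelis~\cite{pinelis}. Its scalar part is the self-bounding inequality used in~\cite{lo,liu} to avoid gradient bounds.

\begin{lemma}[Sub-Gaussian sums]\label{lem:sg}
Let Assumption~\ref{as:noise} hold. For $\mathcal F_t$-measurable $y_t$ and fixed $\theta>0$, with probability at least $1-\delta$,
\[
\sum_{t<N}\langle y_t,\xi_t\rangle\le\theta\sum_{t<N}\|y_t\|^2+\frac{2\sigma^2}\theta\log\frac1\delta.
\]
For deterministic $c_j$ and $z>0$,
\[
\Prob\Bigl(\Bigl\|\sum_{j=t}^{t'}c_j\xi_j\Bigr\|\ge z\Bigm|\mathcal F_t\Bigr)\le2\exp\Bigl(-\frac{z^2}{8\sigma^2\sum_jc_j^2}\Bigr).
\]
\end{lemma}

\begin{proof}
Let $F(x)=\cosh\|x\|$, or $F(x)=e^{\langle w,x\rangle}$ with $\|w\|=1$. In both cases $\nabla^2F\preceq FI$ and $F(x+y)\le F(x)e^{\|y\|}$. Taylor's formula gives
\[
\E[F(x+\theta\xi_t)\mid\mathcal F_t]\le F(x)\Bigl(1+\frac{\theta^2}2\E\bigl[\|\xi_t\|^2e^{|\theta|\|\xi_t\|}\mid\mathcal F_t\bigr]\Bigr)\le F(x)e^{2\theta^2\sigma^2}.
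\]
The last step uses $|\theta|\|\xi_t\|\le\theta^2\sigma^2/2+\|\xi_t\|^2/(2\sigma^2)$ and $z\le e^{z/2}$. Iteration and Markov's inequality prove both claims.
\qed\end{proof}

Put $n=\lceil1/a\rceil$, and for $0<\kappa\le1$ define
\[
u_t=\frac{\sqrt a}\sigma\Bigl\|\sum_{j\le t}\beta_1^{t-j}\xi_j\Bigr\|,\qquad z_t=\frac{\|\xi_t\|}\sigma,\qquad\phi_\kappa(u)=\min\{u^2,\kappa^2u^{10}\}.
\]
By \eqref{eq:pq}, $\|\eta_t\|\le2\sqrt a\,\sigma u_t$ for $t\ge n$.

\begin{lemma}[Moments of the momentum noise]\label{lem:phi}
Let Assumption~\ref{as:noise} hold, and let $\pi_t\in[0,1]$ be deterministic. With probability at least $1-\delta$,
\[
\sum_{t<N}\pi_t\phi_\kappa(u_t)\le C\Bigl(\kappa^2\sum_{t<N}\pi_t+\frac1a\log\frac1\delta\Bigr).
\]
The same holds with $z_t$ in place of $u_t$ and $1$ in place of $a$.
\end{lemma}

\begin{proof}
Define $\zeta_t$ like $u_t$, but sum only over $t-n<j\le t$. Since $\beta_1^n\le e^{-1}$,
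\[
u_t\le\sum_{j\le t/n}e^{-j}\zeta_{t-jn}\le3\max_je^{-j/2}\zeta_{t-jn}.
\]
Therefore $\phi_\kappa(u_t)\le C\sum_je^{-j}\phi_\kappa(\zeta_{t-jn})$. It suffices to bound $\sum_t\pi'_t\phi_\kappa(\zeta_t)$, where $\pi'_t=(1-e^{-1})\sum_{j\ge0}e^{-j}\pi_{t+jn}$ and $\pi_t=0$ for $t\ge N$. These weights lie in $[0,1]$ and have total mass at most $\sum_t\pi_t$.

Conditionally on the past before its window, $\zeta_t$ has tail at most $2e^{-z^2/8}$ by Lemma~\ref{lem:sg}. Under the same conditioning,
\[
\E e^{\pi'_t\phi_\kappa(\zeta_t)/16}\le1+\pi'_t\kappa^2\E[\zeta_t^{10}e^{\zeta_t^2/16}]\le e^{C\kappa^2\pi'_t}.
\]
Iterate this within each residue class modulo $n$, and apply H\"older's inequality across the classes. This gives
\[
\E\exp\Bigl(\frac1{16n}\sum_t\pi'_t\phi_\kappa(\zeta_t)\Bigr)\le\exp\Bigl(\frac{C\kappa^2}n\sum_t\pi_t\Bigr).
\]
Markov's inequality proves the first claim. The second is the case $\beta_1=0$.
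\qed\end{proof}

We apply these lemmas at most $CN$ times, with parameters fixed before the run. By a union bound, all these applications hold on one event of probability at least $1-\delta$, with $C\ell$ in place of $\log(1/\delta)$. We work on this event. It includes the bounds
\begin{equation}\label{eq:H}
\begin{gathered}
\max_{t<N}u_t^2\le C\ell,\qquad\sum_{t<k}\|\xi_t\|^2\le C\sigma^2(k+\ell),\\
\sum_{t<k}\|\eta_t\|^2\le C\sigma^2\Bigl(ak+\frac1a+\ell\Bigr)
\end{gathered}
\end{equation}
for all $k\le N$. Here we used $u^2\le1+\phi_1(u)$, and we treated the first $n$ terms of the last sum by the spectral norm bound.

\section{High-probability convergence for general preconditioners}\label{sec:general}

\begin{theorem}[Momentum without alignment]\label{thm:general}
Let Assumptions~\ref{as:f}--\ref{as:D} hold, let $\alpha=\alpha_N$, and put $\bar M=N^{-1}\sum_{t<N}\|D_{s(t)}\|$. With probability at least $1-\delta$,
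\[
\min_{0\le t\le N}\|\nabla f(x_t)\|^2\le\bar M\Bigl(C\beta_1^{2\tau}(1-\beta_1)\frac{\sigma^2}\varepsilon+\frac{KE}N\Bigr).
\]
\end{theorem}

\begin{proof}
For now let $0<\alpha\le\alpha_N$. By \eqref{eq:Z} and \eqref{eq:H},
\[
L\alpha H/a\le KE,\qquad \tau^2Z\le Q/256+KE.
\]
Hence $\sum_i\|y_i\|^2\le19Q+KE$. Lemma~\ref{lem:sg} with $\theta=1/114$ now gives
\begin{equation}\label{eq:master}
\frac{f(x_N)-\inf f}\alpha+\frac23Q\le\frac\Delta\alpha+Y+KE,\qquad\tilde Q\le3Q+KE.
\end{equation}
By the Cauchy--Schwarz and Young inequalities,
\begin{equation}\label{eq:crude}
Y\le\chi\sqrt{\tilde QH}\le Q/3+C\chi^2\sigma^2aN+KE.
\end{equation}
For $\alpha=\alpha_N$ we have $\Delta/\alpha\le KE$, so $Q\le C\chi^2\sigma^2aN+KE$. Finally,
\[
Q\ge\min_t\|G_t\|^2\sum_{t<N}\|D_{s(t)}\|^{-1}\ge\min_t\|G_t\|^2\,N/\bar M.
\]
\qed\end{proof}

\begin{remark}
Taking $\beta_1=0$ and $\tau=1$ recovers the rate of the main theorem of~\cite{zhu} without the gradient bound. That special case also follows from the technique of~\cite{liu}. For any fixed $\beta_1\in(0,1)$, the delay $\tau=\lceil\log N/(4\log(1/\beta_1))\rceil$ gives the same rate $O(\bar M(N^{-1/2}+\log(1/\delta)/N))$, with no alignment condition. Since $D_t$ is arbitrary, it may be refreshed only every $\tau$ steps. The delay then requires only two stored snapshots.
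\end{remark}

\section{High-probability Adam with momentum}\label{sec:adam}

For the Adam preconditioner, the nonvanishing term is governed by
\begin{equation}\label{eq:W}
W=\beta_1^{2\tau}\,\frac{\sigma^2}\varepsilon\,\min\Bigl\{a,\ b,\ \frac{a\sigma^2}{\varepsilon^2},\ \frac{b^2\sigma^2}{a\varepsilon^2}\Bigr\},\qquad\Phi=W(W+\sigma+\varepsilon).
\end{equation}
In this section $P_t$ is identified with its diagonal, and $V_t=\sum_iv_{t,i}$.

\begin{lemma}[Size of the second moment]\label{lem:V}
Let $\varsigma\ge1$ and $t_1=2b^{-1}\log N$. For $t_1\le t\le N$,
\[
\sqrt{\varsigma^2+V_t}-\varsigma\le\sum_{j<t}B_{tj}\Bigl(2\|G_j\|_{P_j}^2+\frac{\|\xi_j\|^2}\varsigma\Bigr),
\]
where $B_{tj}=b(1-b/2)^{t-1-j}+1/N$. The array $(B_{tj})_{0\le j<t\le N}$ has row and column sums at most $3$.
\end{lemma}

\begin{proof}
Call the left-hand side $\rho_t$, so that $\rho_0=0$. By concavity,
\[
\rho_{t+1}\le\rho_t+q_t\frac{\|g_t\|^2-V_t}{2\sqrt{\varsigma^2+V_t}}\le\Bigl(1-\frac b2\Bigr)\rho_t+q_t\Bigl(2\|G_t\|_{P_t}^2+\frac{\|\xi_t\|^2}\varsigma\Bigr).
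\]
Iterate this, using $q_j\le b+(1-b/2)^{j+1}$ and $(1-b/2)^t\le1/N$.
\qed\end{proof}

\begin{lemma}[Correlation of momentum and metric]\label{lem:Y}
Let Assumptions~\ref{as:f} and~\ref{as:noise} hold. Use the Adam preconditioner and a step $0<\alpha\le\alpha_N$. With probability at least $1-\delta$, both \eqref{eq:master} and
\[
Y\le Q/3+CNW+KE
\]
hold.
\end{lemma}

\begin{proof}
Put $\lambda=L\alpha+N^{-1/2}\le K/\sqrt N$. If $a\le16\lambda$, then \eqref{eq:crude} suffices, so assume $a>16\lambda$. We distinguish \emph{short memory}, $b>a/4$, from \emph{long memory}, $b\le a/4$. Set
\[
\gamma=\begin{cases}a,&b>a/4,\\ \max\{b,\sqrt{a\lambda}\},&b\le a/4,\end{cases}\qquad T=\lceil1/\gamma\rceil,\qquad\kappa=\frac{\gamma\sigma}a.
\]
Then $\sqrt{a\lambda}\le\gamma\le a$ and $n\le T\le2\sqrt N$. Abbreviate $R=Q+KE$. Since $\lambda H/a\le KE$, inequality \eqref{eq:Z} gives
\begin{equation}\label{eq:lag}
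Z/\gamma^2\le R,\qquad n\sqrt{ZH}\le\sqrt{R\cdot KE}.
\end{equation}

\emph{Step 1: reduction to short increments.}
For $1\le l\le n$ and $l'\in\{l-1,l\}$, define
\[
\Sigma_{l,l'}=\sum_t\langle|h_{t+l}-h_t|,|\eta_{t+l'}|\rangle,
\]
summed over $t\ge2T$ with $t+l\le N'$ and $t+l'<N$. Let $\Sigma$ be the largest of these sums. We claim that
\begin{equation}\label{eq:reduce}
Y\le Q/6+2\chi\Sigma+KE.
\end{equation}

By \eqref{eq:H}, the terms of $Y$ with $t<3T$ contribute at most $(\tilde Q\cdot KE)^{1/2}$. In the remaining terms, if there are any, replace $h_t$ by $\bar h_t=n^{-1}\sum_{l=1}^nh_{t-l}$. This costs at most $\chi\Sigma$.

Define $A_{N'+1}=0$ and $A_t=\chi_t+r_tA_{t+1}$, so that $0\le A_t\le\chi/a$. The recursion for $\eta_t$ gives
\begin{multline*}
\sum_{t=3T}^{N'}\chi_t\langle\bar h_t,\eta_{t-1}\rangle=A_{3T}\langle\bar h_{3T},\eta_{3T-1}\rangle\\
+\sum_{t=3T}^{N'-1}A_{t+1}\Bigl(p_t\langle\bar h_t,\xi_t\rangle+\frac1n\langle h_t-h_{t-n},\eta_t\rangle\Bigr).
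\end{multline*}
Since $\|\bar h_{3T}\|^2\le a\tilde Q$ and $\|\eta_{3T-1}\|^2\le Ca\sigma^2\ell$, the boundary term is at most $C(\tilde Q\sigma^2\ell)^{1/2}$ in absolute value. The terms containing $\xi_t$ form a martingale, with $A_{t+1}p_t\le2$ and $\sum_t\|\bar h_t\|^2\le\tilde Q$. Lemma~\ref{lem:sg} bounds their contribution to $Y$ by $Q/12+KE$. The last terms contribute at most $\chi\Sigma$. Young's inequality proves \eqref{eq:reduce}.

\emph{Step 2: three estimates for $\kappa\le1$.}
Put
\begin{gather*}
\Gamma=\kappa Q+Na\sigma^2\kappa^2+KE,\qquad U=\kappa^{-1/4},\\
\bar u_t=\max\{1,\min\{u_t,U\}\},\qquad\nu_j=\|G_j\|_{P_j}^2+\|\xi_j\|^2.
\end{gather*}
Since $\phi_\kappa(u)=u^2$ for $u>U$, Lemma~\ref{lem:phi} gives
\begin{equation}\label{eq:tail}
\sum_{n\le t<N}\|\eta_t\|^2\mathbf 1_{\{u_t>U\}}\le C\Gamma.
\end{equation}

Next, $\kappa^2\bar u_t^4\le\kappa$. Considering $z_j\le\bar u_t$ and $z_j>\bar u_t$ separately shows that
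\[
\kappa^2\bar u_t^4z_j^2\le\kappa^2+\phi_\kappa(u_t)+\phi_\kappa(z_j).
\]
Thus, simultaneously for all nonnegative arrays $B'$ with row and column sums at most $3$,
\begin{equation}\label{eq:product}
a\kappa^2\sum_{t<N,\ j<N'}B'_{tj}\bar u_t^4\nu_j\le C\Gamma.
\end{equation}

Finally, let $w_t=\max_i(1-P_{t,i})\le1$ and $\vartheta_t=\min\{1,q_t/a\}$. For each shift $-1\le o\le n$ we have
\begin{equation}\label{eq:w}
\sum_{2T\le t\le N',\ t+o<N}\vartheta_t^2w_t^2\|\eta_{t+o}\|^2\le C\Gamma.
\end{equation}
To see this, split the sum into three parts.
\begin{itemize}
\item For $t<t_1$, \eqref{eq:pq} gives $a\sum_t\vartheta_t\le\sum_tq_t\le C\ell$. Lemma~\ref{lem:phi}, applied to $\phi_1$ with the shifted weights $\vartheta_t$, bounds this part by $C\sigma^2\ell$.
\item The terms with $u_{t+o}>U$ are covered by \eqref{eq:tail}.
\item In the remaining terms $\vartheta_t\le2\gamma/a$, so $\vartheta_t^2\|\eta_{t+o}\|^2\le16a\kappa^2\bar u_{t+o}^4$. Also, $w_t^2\le2(\sqrt{1+V_t}-1)\le4\sum_jB_{tj}\nu_j$ by Lemma~\ref{lem:V}. Now apply \eqref{eq:product}.
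\end{itemize}

\emph{Step 3: short memory.}
Here $\vartheta_t\ge1/4$. We use the identity
\[
h_{t+l}-h_t=P_tP_{t+l}(G_{t+l}-G_t)+(1-P_t)h_{t+l}-(1-P_{t+l})h_t.
\]
The first term contributes at most $n\sqrt{ZH}$ to $\Sigma_{l,l'}$. The other two are controlled by Cauchy--Schwarz and \eqref{eq:w}, with $o=l'$ and $o=l'-l$. Together with \eqref{eq:lag}, this gives
\begin{equation}\label{eq:fine}
\Sigma\le C\sqrt{R\Gamma}\qquad\text{if }\kappa\le1.
\end{equation}

\emph{Step 4: long memory.}
Now $q_t\le2\gamma\le1/2$ for $t\ge T$. Hence, coordinatewise, for $T\le t\le t'\le t+2T$,
\begin{equation}\label{eq:slow}
v_{t'}\ge c\Bigl(v_t+\sum_{j=t}^{t'-1}q_jg_j^2\Bigr),\qquad P_{t'}\le CP_t.
\end{equation}
Since $v_{t+l}\ge(1-lq_t)v_t$, we also have
\begin{equation}\label{eq:rise}
(P_{t+l}-P_t)_+\le lq_tP_tP_{t+l}\sqrt{v_t}\le Clq_tP_t(1-P_t).
\end{equation}
Taking $l=1$ and using $0<P_{t,i}\le1$ shows that each coordinate of $P_t$ has total variation at most $C$ over any $2T$ steps after time $T$.

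Let $\mathcal B_j=[jT,(j+1)T)\cap[0,N']$. For each nonempty block with $j\ge2$, put $M_{j,i}=\max_{t\in\mathcal B_j}P_{t,i}G_{t,i}^2$. If $t\in\mathcal B_j$ and $t'\in\mathcal B_{j-1}$, then \eqref{eq:slow} gives
\[
P_{t,i}G_{t,i}^2\le CP_{t',i}G_{t',i}^2+2(G_{t,i}-G_{t',i})^2.
\]
Average over $t'$, and apply Cauchy--Schwarz to the increments of $G$. This yields
\begin{equation}\label{eq:trace}
\sum_{j,i}M_{j,i}\le C(\tilde Q/T+TZ)\le C\gamma R.
\end{equation}
Moreover, $\Sigma_{l,l'}\le n\sqrt{ZH}+\Sigma'$, where
\[
\Sigma'=\sum_{t,i}|G_{t,i}|\,|P_{t+l,i}-P_{t,i}|\,|\eta_{t+l',i}|.
\]
We bound $\Sigma'$ in two ways.

First, \eqref{eq:slow} and the variation bound give
\[
\sum_{t\in\mathcal B_j}G_{t,i}^2(P_{t+l,i}-P_{t,i})^2\le CM_{j,i}\sum_{t\in\mathcal B_j}|P_{t+l,i}-P_{t,i}|\le CnM_{j,i}.
\]
Thus $\Sigma'\le C\sqrt{n\gamma RH}$. For every value of $\kappa$ we obtain
\begin{equation}\label{eq:middle}
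\Sigma\le C\sqrt{R(\sigma^2\gamma N+KE)}.
\end{equation}

Second, suppose that $\kappa\le1$. By \eqref{eq:rise} and \eqref{eq:w}, the increases of $P$ contribute at most $C(\tilde Q\Gamma)^{1/2}$ to $\Sigma'$. By \eqref{eq:tail}, so do the decreases for which $u_{t+l'}>U$.

For the other decreases, $|\eta_{t+l',i}|\le2\sqrt a\,\sigma\bar u_{t+l'}$. Put $\psi_t=q_tP_tg_t^2$, so that $\sum_i\psi_{t,i}\le4\gamma\nu_t$. With the convention $0/0=0$, \eqref{eq:slow} gives
\[
(P_t-P_{t+l})_+\le P_tP_{t+l}\frac{(v_{t+l}-v_t)_+}{\sqrt{v_{t+l}}}\le CP_t\sum_{o=0}^{l-1}\frac{\psi_{t+o}}{\sqrt{v_{t+o+1}}}.
\]
Fix $o$, a coordinate, and a block. Let $\Psi_t$ be the sum of $\psi_{t'+o}$ over $t'\le t$ in that block. Then $v_{t+o+1}\ge c\Psi_t$ by \eqref{eq:slow}. With all sums taken over the block, H\"older's inequality gives
\begin{align*}
\sum_t\frac{\bar u_{t+l'}\psi_{t+o}}{\sqrt{\Psi_t}}
&\le\Bigl(\sum_t\bar u_{t+l'}^4\psi_{t+o}\Bigr)^{1/4}\Bigl(\sum_t\frac{\psi_{t+o}}{\Psi_t^{2/3}}\Bigr)^{3/4}\\
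&\le3\Bigl(\sum_t\bar u_{t+l'}^4\psi_{t+o}\Bigr)^{1/2}.
\end{align*}
The last step uses $\sum_t\psi_{t+o}\Psi_t^{-2/3}\le3(\sum_t\psi_{t+o})^{1/3}$ and $\bar u\ge1$.

Now use $|h_{t,i}|\le M_{j,i}^{1/2}$, and apply Cauchy--Schwarz over blocks and coordinates. By \eqref{eq:trace} and \eqref{eq:product}, these decreases contribute at most
\[
C\sqrt a\,\sigma n\sqrt{\gamma R}\,\max_o\Bigl(\gamma\sum_t\bar u_{t+l'}^4\nu_{t+o}\Bigr)^{1/2}\le C\sqrt{R\Gamma},
\]
because $\sqrt a\,\sigma n\gamma\le2\sqrt a\,\kappa$. Hence \eqref{eq:fine} also holds for long memory.

\emph{Step 5: combination.}
Consider the inequality
\begin{equation}\label{eq:X}
Y\le Q/3+C\chi^2\sigma^2NX+KE.
\end{equation}
It holds with $X=a$ by \eqref{eq:crude}. For long memory it holds with $X=\gamma$, by \eqref{eq:reduce} and \eqref{eq:middle}.

It also holds with $X=a\kappa^2$. Indeed, for $\kappa\le1$, \eqref{eq:fine} gives $2\chi\Sigma\le R/12+C\chi^2\Gamma$. If $\kappa$ is below a suitable absolute constant, the resulting term $C\kappa Q$ is at most $Q/12$. If $\kappa$ is above that constant, the case $X=a$ applies.

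For short memory, $\min\{a,a\kappa^2\}=a\min\{1,\sigma^2\}$ is at most $16$ times the minimum in \eqref{eq:W}. For long memory with $\gamma=b$, that minimum equals $\min\{\gamma,a\kappa^2\}$. For long memory with $\gamma>b$, we have $Na\kappa^2=N\lambda\sigma^2\le KE$. This proves the lemma in every case.
\qed\end{proof}

\begin{theorem}[High-probability Adam]\label{thm:adam}
Let Assumptions~\ref{as:f} and~\ref{as:noise} hold. Run \eqref{eq:method} with the Adam preconditioner, any $\beta_1,\beta_2\in[0,1)$, any $\tau\ge0$, and $\alpha=\alpha_N$. Suppose that
\[
bN\ge4\log N\qquad\text{or}\qquad a\tau^2+\log(1/\delta)\le\sqrt N.
\]
Then with probability at least $1-\delta$,
\[
\min_{0\le t\le N}\|\nabla f(x_t)\|^2\le C\min\{\Phi,L\Delta\}+K\Bigl(\frac1{\sqrt N}+\frac{1/a+a\tau^2+\log(1/\delta)}N\Bigr).
\]
\end{theorem}

\begin{proof}
Since $\|G_0\|^2\le2L\Delta$, it suffices to prove the bound $C\Phi+KE/N$ when $E\le N/8$. Lemma~\ref{lem:Y} gives
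\begin{equation}\label{eq:final}
\frac{f(x_N)-\inf f}\alpha+Q+\tilde Q\le CNW+KE.
\end{equation}
The set $\mathcal I=\{t:N/2\le t\le N'\}$ has at least $N/4$ elements, and $P_{t,i}\ge1/(1+\sqrt{V_t})$. By Cauchy--Schwarz,
\[
\min_t\|G_t\|^2\le C\Lambda\frac QN,\qquad\Lambda=\frac1N\sum_{t\in\mathcal I}(1+\sqrt{V_t}).
\]

Suppose that $bN\ge4\log N$. Then $t_1\le N/2$. Lemma~\ref{lem:V} with $\varsigma=1+\sigma$, together with \eqref{eq:H} and \eqref{eq:final}, gives $\Lambda\le C(1+\sigma+W)+KE/N$. Since $W\le\sigma^2$ and $E\le N$, the claim follows.

Otherwise $NW\le4\sigma^2\log N\le KE$, and the second hypothesis gives $\alpha E\le K$. Apply Lemma~\ref{lem:Y} at every horizon $t\le N$ with confidence parameter $\delta/N$. This is allowed because $\alpha_N\le\alpha_t$. We obtain $f(x_t)-\inf f\le K$, and hence $\|G_t\|^2\le K$, for all $t\le N$. For $t\in\mathcal I$ we have $q_{t-1}\le b+2/N$. Consequently,
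\[
\sum_{t\in\mathcal I}V_t\le KN+C\sum_{j<N}\|\xi_j\|^2\le KN.
\]
Thus $\Lambda\le K$, and the claim follows from $Q\le KE$.
\qed\end{proof}

\section{Sharpness of the delay and memory requirements}\label{sec:lower}

The construction refines the rare-large-gradient mechanism of~\cite{reddi}. Keeping the iterates in a linear region is a device from~\cite{zhang}. Combining uphill motion with slowed descent also appears in~\cite{jin2}, for heavy-tailed noise. Here many coordinates move uphill in turn, and they offset the descent of one coordinate that carries the remaining gradient.

\begin{theorem}[Matching lower bound]\label{thm:lower}
Fix $\beta_1,\beta_2\in[0,1)$, $\tau\ge0$, and $L,\Delta,\sigma,\varepsilon>0$. There are a dimension, an objective with bounded gradient, and a bounded noise sequence satisfying Assumptions~\ref{as:f} and~\ref{as:noise} with the following property. For every $\alpha>0$, method \eqref{eq:method} with the Adam preconditioner satisfies
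\[
\inf_{t\ge0}\|\nabla f(x_t)\|^2\ge c\min\{\Phi,L\Delta\}
\]
with probability at least $1-\exp\bigl(1-[K\alpha(1/a+1/b+\tau)]^{-1}\bigr)$.
\end{theorem}

\begin{proof}
We may assume $\chi>0$. The following symbols are local to this proof:
\[
n=\Bigl\lfloor\frac1a\Bigr\rfloor,\quad k=\Bigl\lceil\frac1{nb}\Bigr\rceil,\quad T=2nk,\quad l=\Bigl\lceil\frac{\sigma^2}{4k}\Bigr\rceil,\quad z^2=\frac{\sigma^2}{4l},\quad\nu^2=\frac{z^2}k\le1.
\]
Up to absolute constants, $nk\asymp\max\{1/a,1/b\}$, $k\asymp\max\{1,a/b\}$, and $\nu^2\asymp\min\{1,\sigma^2/k\}$. Therefore
\begin{equation}\label{eq:match}
\chi^2\sigma^2\nu^2/(nk)\asymp W.
\end{equation}
We first study a constant true gradient, with noise indexed by $\mathbb Z$. A tilde denotes the stationary moment, in which the weights $a\beta_1^j$ or $b\beta_2^j$ extend over the infinite past. A bar denotes the average over one period of length $T$.

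\emph{Step 1: one uphill coordinate.}
Periods are independent and identically distributed. In the period $[0,T)$, the noise vanishes outside a burst on $[0,2n)$, defined as follows.
\begin{itemize}
\item If $n=1$, let $\xi_0=z$ with probability $1/3$ and $\xi_0=-z/2$ otherwise. Put $\xi_1=0$ and $I=\mathbf 1_{\{\xi_0=z\}}$.
\item If $n\ge2$, take independent uniform signs $\epsilon_j$, and let $I$ indicate the event $\sum_{j<n}\epsilon_j>0$. Put $\xi_j=z\epsilon_j$ for $j<n$, and $\xi_j=zI\epsilon_j$ for $n\le j<2n$.
\end{itemize}
This is a martingale-difference sequence. Within the period, $\xi_j^2$ is a nondecreasing function of $I$. We have $\E[\xi_jI]=0$ for $j\ge n$. By symmetry and Khintchine's inequality, or directly if $n=1$, we have $\E[\xi_jI]\ge cz/\sqrt n$ for $j<n$.

Let $v_t^0=b\sum_{j<t}\beta_2^{t-1-j}\xi_j^2$ and $P_t^0=1/(1+\sqrt{v_t^0})$. Each residue class modulo $T$ has total weight at most $b+1/T$, so
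\[
v_t^0\le z^2\min\{1,2nb+1/k\}\le5\nu^2.
\]
For $0\le j<T$, independence of the periods gives
\[
\E[\xi_jP_t^0]=-\Theta_t\E[\xi_jI],\qquad\Theta_t=\E[P_t^0\mid I=0]-\E[P_t^0\mid I=1]\ge0.
\]
Let $\mathcal T=\{1\}$ if $n=1$, and $\mathcal T=[3n/2,2n]\cap\mathbb Z$ otherwise. Since $nb\ge1/k$, changing $I$ from $0$ to $1$ increases $v_t^0$ by at least $c\nu^2$ for $t\in\mathcal T$. On $(0,5\nu^2]$, the derivative of $1/(1+\sqrt v)$ is at most $-c/\nu$. Hence $\Theta_t\ge c\nu$ on $\mathcal T$.

By periodicity,
\[
T\,\overline{\E P^0_{t+1-\tau}\tilde\eta_t}=-\sum_{j<n}\ \sum_{t\ge j}a\beta_1^{t-j}\Theta_{t+1-\tau}\E[\xi_jI],
\]
where $j$ ranges over $0,\dots,n-1$. Keep only the terms with $t+1-\tau\in\mathcal T$. There are at least $n^2/2$ of them, and in each one $\beta_1^{t-j}\ge\chi/16$. It follows that
\[
\overline{\E P^0_{t+1-\tau}\tilde\eta_t}\le-J,\qquad J=c_1\chi\nu^2/\sqrt{nk},
\]
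for every sufficiently small absolute constant $c_1>0$. By \eqref{eq:match}, we can fix $c_1$ so that $c_2W\le klJ^2\le W$ with $c_2>0$ absolute.

Now give this coordinate a true gradient $\mu_1\in(0,J/4]$. Minkowski's inequality gives $|\sqrt{\tilde v_t}-\sqrt{v^0_t}|\le\mu_1$, so $|\tilde P_t-P_t^0|\le\mu_1\tilde P_tP_t^0$. Also, $\overline{\E|\tilde\eta_t|}\le z/k\le1$. Therefore
\begin{equation}\label{eq:up}
\overline{\E\tilde P_{t+1-\tau}\tilde m_t}\le2\mu_1-J\le-J/2.
\end{equation}

\emph{Step 2: one slow coordinate.}
Let this coordinate have true gradient $\mu_0>0$. If $\mu_0>\sigma/4$, use no noise. Otherwise, use independent uniform noise $\pm\sigma/2$. In the second case $\tilde P_t\le1/(1+\sigma/4)$, and $P_t^0=1/(1+\sigma/2)$ is constant. The perturbation bound above then gives $\E\tilde P_{t+1-\tau}\tilde m_t\le2\mu_0/(1+\sigma/4)$. In both cases,
\begin{equation}\label{eq:down}
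\E\tilde P_{t+1-\tau}\tilde m_t\le\frac{10\mu_0}{\mu_0+\sigma+1}.
\end{equation}

\emph{Step 3: assembly.}
Take one slow coordinate and $kl$ uphill coordinates, all independent. For each shift $0,2n,\dots,2n(k-1)$, let $l$ of the uphill coordinates have their bursts delayed by that shift. Then $\|\xi_t\|^2\le lz^2+\sigma^2/4=\sigma^2/2$, so Assumption~\ref{as:noise} holds. Choose
\[
\theta^2=\min\{1,L\Delta/\Phi\},\qquad\mu_1=\theta J/4,\qquad\mu_0=\theta c_2\sqrt\Phi/160,
\]
and let $\mu$ be the resulting gradient vector. Since $W\le\Phi$,
\[
c\min\{\Phi,L\Delta\}\le\|\mu\|^2\le\tfrac12\min\{\Phi,L\Delta\}.
\]
Put $\tilde\zeta_t=\langle\mu,\tilde P_{t+1-\tau}\tilde m_t\rangle$. From \eqref{eq:up}, \eqref{eq:down}, and $\sqrt\Phi\ge W$,
\begin{equation}\label{eq:drift}
\overline{\E\tilde\zeta_t}\le-\frac{\theta c_2W}8+\frac{\theta c_2W}{16}\le-\frac WK.
\end{equation}

Let $x_0=0$ and $f(x)=\varphi(\langle\mu,x\rangle)$, where $\varphi'(y)=\min\{1,(2+2y/\Delta)_+\}$. The gradient of $f$ is Lipschitz with constant $2\|\mu\|^2/\Delta\le L$, and the initial gap is $3\Delta/4$. The gradient equals $\mu$ whenever $\langle\mu,x\rangle\ge-\Delta/2$.

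Let $\zeta_t=\langle\mu,P_{s(t)}m_t\rangle$ be computed from the gradients $\mu+\xi_t$, $t\ge0$. By induction, $\nabla f(x_t)=\mu$ for all $t$ on the event
\begin{equation}\label{eq:stay}
\sup_{t'}\sum_{0\le t<t'}\zeta_t\le\frac\Delta{2\alpha}.
\end{equation}

\emph{Step 4: probability of \eqref{eq:stay}.}
Let $T_*$ be the least positive multiple of $T$ with $T_*\ge\tau$. Then $T_*\asymp1/a+1/b+\tau$. We have $\|\mu\|\le K\sqrt W$ and $\|\mu+\xi_t\|\le K$, so $|\tilde\zeta_t|\le K\sqrt W$.

Changing the noise before time $j$ changes $\tilde\zeta_t$, for $t\ge j$, by at most
\[
K\sqrt W\exp\bigl(-\min\{a,b\}(t-j-\tau)_+/2\bigr).
\]
These bounds sum over $t\ge j$ to at most $K\sqrt W\,T_*$. The same bound with $j=0$ controls $|\zeta_t-\tilde\zeta_t|$. This follows from
\[
\tilde m_t=(1-\beta_1^{t+1})m_t+\beta_1^{t+1}\tilde m_{-1},\qquad\tilde v_t=(1-\beta_2^t)v_t+\beta_2^t\tilde v_0.
\]

We now use Gordin's martingale approximation~\cite{gordin}. Let $\mathcal G_j$ be generated by the noise before time $jT_*$, and put
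\[
U_j=\sum_{t\ge jT_*}\bigl(\E[\tilde\zeta_t\mid\mathcal G_j]-\E\tilde\zeta_t\bigr),\qquad
M_j=\sum_{0\le t<jT_*}(\tilde\zeta_t-\E\tilde\zeta_t)+U_j-U_0.
\]
The periods are independent, so $|U_j|\le K\sqrt W\,T_*$. Hence $M_j$ is a martingale with increments bounded by $K\sqrt W\,T_*$. By \eqref{eq:drift}, with $j=\lfloor t'/T_*\rfloor$,
\[
\sum_{0\le t<t'}\zeta_t\le M_j-jWT_*/K+KT_*.
\]
Hoeffding's lemma and Ville's inequality give, for $y>0$,
\[
\Prob\Bigl(\sup_j(M_j-jWT_*/K)\ge y\Bigr)\le e^{-y/(KT_*)}.
\]
Taking $y=\Delta/(2\alpha)-KT_*$ and enlarging $K$ proves the stated probability bound.
\qed\end{proof}

\begin{corollary}[When the standard rate holds]\label{cor}
Fix $L,\Delta,\sigma,\varepsilon$. Let $\beta_1,\beta_2,\tau$ depend on $N$, with $a\ge N^{-1/2}$ and $a\tau^2\le\sqrt N$. Use the Adam preconditioner and $\alpha=\alpha_N$. Consider the condition
\begin{equation}\label{eq:iff}
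\beta_1^{2\tau}\min\Bigl\{1-\beta_1,\ \frac{(1-\beta_2)^2}{1-\beta_1}\Bigr\}=O(N^{-1/2}).
\end{equation}
If it holds, then $\min_{t\le N}\|\nabla f(x_t)\|^2=O(N^{-1/2})$ with probability at least $1-e^{-\sqrt N}$, uniformly over all dimensions and all problems satisfying Assumptions~\ref{as:f} and~\ref{as:noise}. If it fails, then no such uniform bound holds, even with probability $1/2$.
\end{corollary}

\begin{proof}
Since $\min\{a,b^2/a\}\le b$, the left-hand side of \eqref{eq:iff} is within a factor $K$ of $\Phi$.

Suppose that \eqref{eq:iff} holds. If $bN\ge4\log N$, apply Theorem~\ref{thm:adam} with $\delta=e^{-\sqrt N}$. Otherwise the second case of its proof applies with the same $\delta$. That case uses its hypothesis only to obtain $\alpha E\le K$, which here follows from $E\le4\sqrt N$.

If \eqref{eq:iff} fails, then $\sqrt N\,\Phi\to\infty$ along a subsequence. Since $a\tau\beta_1^{2\tau}\le1$, we have $\Phi\cdot(1/a+1/b+\tau)\le K$. Thus $\alpha_N(1/a+1/b+\tau)\to0$ along that subsequence. The event in Theorem~\ref{thm:lower} then has probability tending to one.
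\qed\end{proof}

\begin{remark}
The last two rows of Table~\ref{tab} are special cases of \eqref{eq:iff}. The hard instances have bounded gradients and bounded preconditioners. Consequently, at $\tau=1$ with fixed $\beta_1>0$ and $\beta_2$, the alignment condition of~\cite{zhu} cannot simply be deleted. The dimension of these instances depends on the parameters. For $\beta_1\ge1/2$, their conditional noise variance depends on the past, as Assumption~\ref{as:noise} permits.
\end{remark}

\section{Conclusion}\label{sec:end}

The high-probability rate of the momentum-free method extends to every fixed momentum parameter once the preconditioner is delayed logarithmically. For Adam with any delay, the worst-case nonvanishing error is $\min\{\Phi,L\Delta\}$ up to absolute constants. Condition \eqref{eq:iff} gives the exact tradeoff among delay, momentum, and second-moment memory.

The dependence of the vanishing terms on $L,\Delta,\sigma,\varepsilon$ has not been optimized, and the admissible step size decreases with $\varepsilon$. The sharp error in a prescribed dimension, for i.i.d.\ noise, and for proximal updates is not determined here.

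\begin{thebibliography}{99}
\bibitem{zhu} Zhu, X., Huang, Z.: High-probability convergence of adaptive, proximal, and clipped Adam-type methods for nonconvex stochastic optimization. arXiv:2611.17736 (2026)
\bibitem{kingma} Kingma, D.P., Ba, J.: Adam: a method for stochastic optimization. ICLR (2015)
\bibitem{reddi} Reddi, S.J., Kale, S., Kumar, S.: On the convergence of Adam and beyond. ICLR (2018)
\bibitem{heilman} Heilman, S., Mohanty, S.: On the convergence of Adam, revisited. arXiv:2607.03519 (2026)
\bibitem{defossez} D\'efossez, A., Bottou, L., Bach, F., Usunier, N.: A simple convergence proof of Adam and Adagrad. Trans. Mach. Learn. Res. (2022)
\bibitem{wang} Wang, B., Fu, J., Zhang, H., Zheng, N., Chen, W.: Closing the gap between the upper bound and the lower bound of Adam's iteration complexity. NeurIPS (2023)
\bibitem{hong} Hong, Y., Lin, J.: On convergence of Adam for stochastic optimization under relaxed assumptions. NeurIPS (2024)
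\bibitem{jin1} Jin, R., Liang, Y., Zou, S.: Why Adam can beat SGD: second-moment normalization yields sharper tails. arXiv:2603.03099 (2026)
\bibitem{jin2} Jin, R., Zhou, H., Bai, X., Wang, Z.: The heavy tail behavior of Adam: sharp rates and a phase transition at $p=6/5$. arXiv:2612.33258 (2026)
\bibitem{zzz} Zhang, Q., Zhou, Y., Zou, S.: Convergence guarantees for RMSProp and Adam in generalized-smooth non-convex optimization with affine noise variance. arXiv:2404.01436 (2024)
\bibitem{lrj} Li, H., Rakhlin, A., Jadbabaie, A.: Convergence of Adam under relaxed assumptions. NeurIPS (2023)
\bibitem{zhang} Zhang, Y., Chen, C., Shi, N., Sun, R., Luo, Z.-Q.: Adam can converge without any modification on update rules. NeurIPS (2022)
\bibitem{dereich} Dereich, S., Do, T., Jentzen, A., von Wurstemberger, P.: Adam symmetry theorem: characterization of the convergence of the stochastic Adam optimizer. arXiv:2511.06675 (2025)
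\bibitem{lo} Li, X., Orabona, F.: A high probability analysis of adaptive SGD with momentum. arXiv:2007.14294 (2020)
\bibitem{adashift} Zhou, Z., Zhang, Q., Lu, G., Wang, H., Zhang, W., Yu, Y.: AdaShift: decorrelation and convergence of adaptive learning rate methods. ICLR (2019)
\bibitem{adopt} Taniguchi, S., et al.: ADOPT: modified Adam can converge with any $\beta_2$ with the optimal rate. arXiv:2411.02853 (2024)
\bibitem{pinelis} Pinelis, I.: Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab. 22, 1679--1706 (1994)
\bibitem{liu} Liu, Z., Nguyen, T.D., Nguyen, T.H., Ene, A., Nguyen, H.L.: High probability convergence of stochastic gradient methods. ICML (2023)
\bibitem{gordin} Gordin, M.I.: The central limit theorem for stationary processes. Soviet Math. Dokl. 10, 1174--1176 (1969)
\end{thebibliography}

\end{document}
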